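\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Likelihood Ratio Bounds without a Sufficient Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood ratio bounds of Chen (2010) require the joint density of a sample to have a monotone likelihood ratio in a single real statistic. For i.i.d.\ samples this essentially means an exponential family. We prove the same bounds, with the same constants, when the observations are independent and each one separately has a monotone likelihood ratio. In particular, the one-sided maximized likelihood ratio exceeds $1/\alpha$ with probability at most $\alpha$, without any assumption of smoothness, moments or unimodality. This bound is attained at every sample size. We also give a converse, an extension to several parameters, and applications to parameter estimation.
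\end{abstract}

\section{Introduction}

Many probabilistic inequalities rest on a change of measure. If the ratio of densities $f(x;\theta)/f(x;\zeta)$ is at most $\alpha$ throughout an event, then the event has probability at most $\alpha$ under $\theta$. Chernoff's bound \cite{Chernoff} is the case of exponential tilting. Chen \cite{Chen} showed that the moment generating function can be replaced by the monotone likelihood ratio property (MLRP) of Karlin and Rubin \cite{KR}. If the joint density has the MLRP in a statistic $\varphi$, his main theorem gives
\begin{equation}\label{chen1}
\Pr\{\varphi\ge z\mid\theta\}\le \mathscr M\times\Pr\{\varphi\ge z\mid\zeta\}\qquad\text{for }\zeta\ge\theta,
\end{equation}
where $\mathscr M$ is the value of $f(x;\theta)/f(x;\zeta)$ at $\varphi(x)=z$. From this he deduced a finite-sample counterpart of Wilks' theorem \cite{Wilks},
\begin{equation}\label{chen2}
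\Pr\Big\{\frac{f(X;\theta)}{\sup_\vt f(X;\vt)}\le\alpha\;\Big|\;\theta\Big\}\le2\alpha .
\end{equation}

The limitation of these results is that the MLRP does not pass from the observations to the sample. For i.i.d.\ observations from mutually absolutely continuous laws, it holds at all sample sizes only in an exponential family \cite{BP}. Thus the theory covers one hypergeometric count or one Student variable, but not a sample of them. Nor does it cover probit regression with one coefficient, or normal observations with variances $1+a_i\theta$.

Later work has left this gap open. The method of \cite{Chen13} drops monotonicity, but it still uses one alternative $\zeta$ for the whole event. Bounds of the form (\ref{chen2}) are known for one-parameter exponential families and canonical generalized linear models, which have a sufficient statistic; see \cite{Walther} and \cite[Section 3.1]{CPZ}. Sharper bounds are known for particular exponential families \cite{Harremoes,ZS}. General finite-sample theory \cite{Spokoiny} requires regularity conditions, with constants that depend on the model. The closest result without a sufficient statistic is that of Ming, Ramdas, Shen, Wang and Waudby-Smith \cite{Ming}. Settling a conjecture of Wang and Zhao \cite{WZ} and of Gaffke \cite{Gaffke}, they proved the one-sided form of (\ref{chen2}) for likelihood ratios $\prod_i(1-t+tE_i)$, that is, for a mixing proportion $t$.

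In this paper we remove the need for a sufficient statistic. We show that (\ref{chen1}) and (\ref{chen2}) extend without loss to any independent observations each of which has the MLRP. The idea is to treat the parameter as time and to stop when the likelihood ratio first reaches a given level. This process is in general not a supermartingale. However, the event that it has already stopped is increasing in the data, and raising the parameter makes such events more likely. That is all the stopping argument needs. Processes of this kind were introduced by Newman and Wright \cite{NW} under the name of demimartingales, and we owe to \cite{Ming} the idea of using them to maximize over a parameter. In \cite{Ming} the process is a sequence of elementary symmetric polynomials. Our observation is that under the MLRP the likelihood function itself has the required property.

The paper proceeds as follows. Section 2 contains the general bound. Section 3 applies it to the distribution of the likelihood ratio and shows that the result is sharp. Section 4 treats several parameters, Section 5 common distributions, and Section 6 estimation. Section 7 concludes, and the theorems are proved in the appendices. We write $\Pr\{\cdot\mid\theta\}$ or $P_\theta$ for probability under $\theta$, and $\E_\theta$ for expectation. We put $a/0=\infty$ for $a>0$, and $0\cdot\infty=0$. To avoid questions of measurability, we assume that each supremum of the likelihood over a set of parameters equals the supremum over a fixed countable subset. This is automatic if the set is countable or the likelihood is lower semicontinuous in the parameter.

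\section{Likelihood Ratio Bounds for Monotone Families}

Let $X$ have density $f(x;\vt)$, $\vt\in\Theta\subseteq\R$, with respect to a $\sigma$-finite measure $\mu$. Let $\preceq$ be a reflexive and transitive relation on the sample space. A measurable set $U$ is an \emph{upper event} if $x\in U$ and $x\preceq y$ imply $y\in U$. Its complement is a \emph{lower event}. Fix $\theta\in\Theta$ and put $S=\{x:f(x;\theta)>0\}$. We call the family \emph{monotone above $\theta$} if two conditions hold.

\medskip
(I) For each $\vt\ge\theta$, there is a measurable non-decreasing function $L_\vt$, with values in $[0,\infty]$, such that $L_\vt(x)=f(x;\vt)/f(x;\theta)$ on $S$.

(II) For each upper event $U$, the probability $P_\vt(U)$ is non-decreasing in $\vt\ge\theta$.
\medskip

The principal example is the following. We call $X=(X_1,\dots,X_n)$ an \emph{MLR sample} if the $X_i$ are independent and each has a density $f_i$ with the MLRP in some real statistic $\varphi_i$. This means that
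\begin{equation}\label{mlr}
f_i(x;\vt')f_i(y;\vt)\le f_i(x;\vt)f_i(y;\vt')\qquad\text{whenever }\varphi_i(x)\le\varphi_i(y),\ \vt\le\vt'.
\end{equation}
The sample spaces, densities and supports may differ with $i$, and the supports may depend on the parameter. For an MLR sample, $x\preceq y$ means that $\varphi_i(x_i)\le\varphi_i(y_i)$ for all $i$. The setting of \cite{Chen} is the case $n=1$, with the whole sample regarded as one observation.

\begin{theorem}\label{main}
Suppose that the family is monotone above $\theta$. For every upper event $E$ and every $\zeta\ge\theta$ in $\Theta$,
\begin{equation}\label{b1}
\Pr\{E\mid\theta\}\le\Big[\sup_{x\in E\cap S}\ \inf_{\theta\le\vt\le\zeta}\frac{f(x;\theta)}{f(x;\vt)}\Big]\times\Pr\{E\mid\zeta\}.
\end{equation}
For every event $E$,
\begin{equation}\label{b2}
\Pr\{E\mid\theta\}\le\sup_{x\in E\cap S}\ \inf_{\vt\ge\theta}\frac{f(x;\theta)}{f(x;\vt)} .
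\end{equation}
The family of an MLR sample is monotone above every $\theta\in\Theta$.
\end{theorem}

Appendix A contains the proof. Condition (\ref{mlr}) is unchanged when the signs of the parameter and of all the $\varphi_i$ are reversed. Hence every statement about MLR samples has a mirror image for parameters below $\theta$.

With $n=1$ and $E=\{\varphi\ge z\}$, the bracket in (\ref{b1}) is at most $\mathscr M$. So Theorem \ref{main} contains (\ref{chen1}), including the factor $\Pr\{E\mid\zeta\}$ on which the Berry--Esseen refinement in \cite{Chen} is based. The new feature is the order of the two extrema. A plain change of measure gives $\inf_\vt\sup_x$. Theorem \ref{main} gives the smaller quantity $\sup_x\inf_\vt$, so that each sample point may be compared with its own best alternative at no cost.

\section{Sharp Bounds on the Distribution of the Likelihood Ratio}

Define the one-sided and two-sided likelihood ratios
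\[
\lambda^+=\frac{f(X;\theta)}{\sup_{\vt\ge\theta}f(X;\vt)},\qquad
\lambda^-=\frac{f(X;\theta)}{\sup_{\vt\le\theta}f(X;\vt)},\qquad
\lambda=\min\{\lambda^+,\lambda^-\}.
\]

\begin{theorem}\label{dist}
Let $X$ be an MLR sample of any size, and let $0<\alpha<1$. For every $\theta\in\Theta$,
\begin{equation}\label{p}
\Pr\{\lambda^+\le\alpha\mid\theta\}\le\alpha,\qquad
\Pr\{\lambda^-\le\alpha\mid\theta\}\le\alpha,\qquad
\Pr\{\lambda\le\alpha\mid\theta\}\le2\alpha .
\end{equation}
Moreover, for every $\zeta\ge\theta$ in $\Theta$,
\begin{equation}\label{refined}
\Pr\{A\mid\theta\}\le\alpha\Pr\{A\mid\zeta\},\qquad\text{where}\quad
A=\Big\{x: f(x;\theta)\le\alpha\sup_{\theta\le\vt\le\zeta}f(x;\vt)\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix B. For a composite hypothesis containing $\theta$, maximizing the numerator over the hypothesis only increases the ratio. Hence all the inequalities of \cite[Theorem 2]{Chen} hold for MLR samples. Theorem \ref{dist} also contains Ville's inequality \cite{Ville} for products of independent likelihood ratios. To see this, let the density of $X_i$ switch from one function to another when $\vt$ reaches $i$.

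The next result shows that the constants cannot be lowered, and that the MLRP is the natural hypothesis.

\begin{theorem}\label{sharp}
(i) For every $n$, there is an i.i.d.\ MLR sample of size $n$ and a value $\theta$ under which $\lambda^+$ and $\lambda^-$ are uniform on $(0,1)$ and
\[
\Pr\{\lambda\le\alpha\mid\theta\}=2\alpha-\max\{0,\,2\alpha^{1/n}-1\}^n\ \ge\ 2\alpha-\alpha^2 .
\]
This probability equals $2\alpha$ when $\alpha\le2^{-n}$.

(ii) Let $f(x;\vt)$, $\vt\in\Theta$, be positive probability mass functions on a countable set. The family has the MLRP in some statistic if and only if (\ref{refined}) holds, for all $\theta\le\zeta$ and all $\alpha\in(0,1)$, for one observation from each family obtained by conditioning on a subset of the sample space.
\end{theorem}

This is proved in Appendix C. Stochastic ordering alone is not enough for (\ref{p}). For one Cauchy observation with a location parameter, $\Pr\{\lambda^+\le\alpha\mid\theta\}\sim\sqrt\alpha/\pi$ as $\alpha\to0$.

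\section{Probabilistic Inequalities for Several Parameters}

Suppose now that the data consist of $m$ independent groups. Group $g$ is an MLR sample, of arbitrary size, with its own parameter $\eta_g\in\Theta_g\subseteq\R$. Let $f(x;\eta)$ be the joint density. A model is a nonempty set $\mathscr H\subseteq\Theta_1\times\dots\times\Theta_m$.

A set $J$ of coordinates is \emph{shattered} by $\mathscr H$ if, for some thresholds $y_g$, the vector $(\one\{\eta_g\ge y_g\})_{g\in J}$ takes all $2^{|J|}$ values as $\eta$ ranges over $\mathscr H$. The \emph{pseudo-dimension} of $\mathscr H$ is the largest size of a shattered set. It is at most $d$ if $\mathscr H$ lies in an affine subspace of dimension $d$.

\begin{theorem}\label{multi}
Let $\mathscr H$ have pseudo-dimension at most $d$, where $1\le d\le m$. Let $\theta\in\Theta_1\times\dots\times\Theta_m$, and put $\lambda_{\mathscr H}=f(X;\theta)/\sup_{\eta\in\mathscr H}f(X;\eta)$. Then, whatever the sizes of the groups,
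\begin{align}
\E_\theta\big[\lambda_{\mathscr H}^{-s}\big]&\le\Big(\frac{3e^2m^2}{(1-s)d^2}\Big)^d&&\text{for }0<s<1,\label{mgf}\\
\Pr\{-\ln\lambda_{\mathscr H}\ge r\mid\theta\}&\le\Big(\frac{3e^3m^2r}{d^3}\Big)^de^{-r}&&\text{for }r>d.\label{tail}
\end{align}
\end{theorem}

Appendix D gives the proof. As an illustration, consider a regression model in which $X_i$ has density $f_i(\cdot\,;\langle w_i,\beta\rangle)$ with $\beta\in\R^d$, and each $f_i$ has the MLRP. Observations whose design vectors are proportional form one group. If the design vectors span $m\ge d$ distinct lines, then (\ref{mgf}) with $s=\frac12$ shows that, with probability at least $1-\delta$,
\[
-\ln\lambda_{\mathscr H}\le 2d\ln\frac{6e^2m^2}{d^2}+2\ln\frac1\delta .
\]
The number of observations does not appear.

For logistic regression, Chardon, Pathak and Zhivotovskiy \cite[Proposition 2.1, Theorem 2.1]{CPZ} proved the bound $d\ln(en/d)+\ln(1/\delta)$ and showed that its order is optimal for $d\ge3$. Their upper bound counts binary response patterns. Theorem \ref{multi} gives the same order for every response distribution with the MLRP, with $m\le n$ in place of $n$. Their lower bound shows that this order cannot be improved in general. When the responses are binary and $m=n$, their constants are better than ours. We do not claim that the constants or the power of $m/d$ in (\ref{mgf}) are optimal.

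\section{Tail Bounds for Common Distributions}

We now specialize the one-parameter results. In this section the observations are independent, $0<\alpha<1$ and $r>0$. Corollaries \ref{cbin}--\ref{ct} are instances of (\ref{p}).

\subsection{Bernoulli Distribution}

A Bernoulli variable whose mean is monotone in $\theta$ satisfies (\ref{mlr}) with $\varphi_i(x)=x$ or $\varphi_i(x)=-x$.

\begin{corollary}\label{cbin}
Let $X_i$ be Bernoulli with mean $p_i(\theta)\in(0,1)$, where each $p_i$ is monotone. For every estimator $\widehat\theta$,
\[
\Pr\bigg\{\prod_{i=1}^n\Big(\frac{p_i(\theta)}{p_i(\widehat\theta)}\Big)^{X_i}\Big(\frac{1-p_i(\theta)}{1-p_i(\widehat\theta)}\Big)^{1-X_i}\le\alpha\;\bigg|\;\theta\bigg\}\le2\alpha .
\]
\end{corollary}

This covers one-parameter regression with any monotone link, group testing with unequal pools, and item response models with guessing. The likelihood may have many local maxima.

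\subsection{Poisson and Normal Distributions}

Consider Poisson counts with means $b_i+a_i\theta$, and centered normal variables with variances $1+a_i\theta$. They have the MLRP in $X_i$ and in $X_i^2$, respectively. Taking $\theta=0$ gives the following.

\begin{corollary}
Let $a_i\ge0$ and $b_i>0$. If $X_i$ is Poisson with mean $b_i$, then
\[
\Pr\bigg\{\sup_{t\ge0}\sum_{i=1}^n\Big[X_i\ln\Big(1+\frac{a_it}{b_i}\Big)-a_it\Big]\ge r\bigg\}\le e^{-r}.
\]
If $Z_1,\dots,Z_n$ are standard normal, then
\[
\Pr\bigg\{\sup_{t\ge0}\sum_{i=1}^n\Big[\frac{a_it}{1+a_it}Z_i^2-\ln(1+a_it)\Big]\ge2r\bigg\}\le e^{-r}.
\]
\end{corollary}

These are the likelihood ratio statistics for a signal over a known background and for a variance component.

\subsection{Hypergeometric Distribution}

A population of $N$ units contains $M$ marked units. Suppose that $n$ independent surveys are made, and that survey $i$ finds $K_i$ marked units among $n_i$ drawn without replacement. Each $K_i$ has the MLRP with respect to $M$.

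\begin{corollary}
For every estimator $\widehat M$ with values in $\{0,\dots,N\}$,
\[
\Pr\bigg\{\prod_{i=1}^n\frac{\binom M{K_i}\binom{N-M}{n_i-K_i}}{\binom{\widehat M}{K_i}\binom{N-\widehat M}{n_i-K_i}}\le\alpha,\ \ \widehat M\ge M\;\bigg|\;M\bigg\}\le\alpha .
\]
The same holds with $\widehat M\le M$ in place of $\widehat M\ge M$.
\end{corollary}

\subsection{Student's $t$-Distribution}

The scale family of a Student variable has the MLRP in its absolute value.

\begin{corollary}\label{ct}
If $X_i$ has Student's distribution with $\nu_i$ degrees of freedom, then
\[
\Pr\bigg\{\sup_{t\ge1}\prod_{i=1}^n\frac1t\Big(\frac{\nu_i+X_i^2}{\nu_i+X_i^2/t^2}\Big)^{(\nu_i+1)/2}\ge\frac1\alpha\bigg\}\le\alpha .
\]
\end{corollary}

For $n=1$, this is the bound on the upper tail of $|X_1|$ in \cite{Chen}. For a scale family such as this one, the general case can also be reached by conditioning on an ancillary statistic. Theorem \ref{dist} needs no such structure. It applies equally to noncentral $t$, chi-square and $F$ variables with a common noncentrality parameter, whose MLRP is classical \cite{Karlin}.

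\subsection{Mixture Distributions}

Theorem \ref{main} does not require independence under the alternatives. A Bayes factor may therefore be maximized over a stochastically ordered family of priors.

\begin{corollary}\label{prior}
Let $X$ be an MLR sample. Let $\pi_t$, for $t$ in a countable set of positive numbers, be discrete distributions on $(\Theta\cap[\theta,\infty))^n$. Suppose that $\int h\,d\pi_t$ is non-decreasing in $t$ for every bounded coordinatewise non-decreasing $h$. Then
\[
\Pr\bigg\{\sup_t\int\prod_{i=1}^n\frac{f_i(X_i;\eta_i)}{f_i(X_i;\theta)}\,d\pi_t(\eta)\ge\frac1\alpha\;\bigg|\;\theta\bigg\}\le\alpha .
\]
\end{corollary}

\begin{proof}
Let $\pi_0$ be the point mass at $(\theta,\dots,\theta)$, and consider the mixture densities indexed by $t$. Condition (I) holds at $t=0$ because an average of non-decreasing functions is non-decreasing. Condition (II) follows from Lemma \ref{order} in Appendix A and the ordering of the priors. Now apply (\ref{b2}).
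\end{proof}

Suppose that $\Theta=\{0,1\}$ and that $\pi_k$ is uniform on the vectors with $k$ ones. Then Corollary \ref{prior} is the symmetric polynomial inequality of \cite[Theorem 3.3]{Ming} for independent variables of mean one. That theorem also allows a form of dependence under the null hypothesis, which we do not treat.

\subsection{Arbitrary Distributions}

No parametric model is needed, since one can be built by tilting.

\begin{corollary}\label{tilt}
Let $X_1,\dots,X_n$ be real random variables, and let $t$ range over a countable set of positive numbers. Suppose that the real functions $h_i(x,t)$ and $h_i(x,t')-h_i(x,t)$, $t<t'$, are non-decreasing in $x$, and that $\E e^{h_i(X_i,t)}<\infty$. Then
\[
\Pr\bigg\{\sup_t\sum_{i=1}^n\Big[h_i(X_i,t)-\ln\E e^{h_i(X_i,t)}\Big]\ge r\bigg\}\le e^{-r}.
\]
\end{corollary}

\begin{proof}
Put $h_i(x,0)=0$. The densities $e^{h_i(x,t)}/\E e^{h_i(X_i,t)}$, taken with respect to the law of $X_i$, satisfy (\ref{mlr}). Apply (\ref{p}) at $t=0$.
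\end{proof}

The choice $h_i(x,t)=tx$ gives Chernoff's bound. For a nonlinear example, take Catoni's function $\psi(u)=\operatorname{sgn}(u)\ln(1+|u|+u^2/2)$ from \cite{Catoni}. It satisfies $e^{\psi(u)}\le1+u+u^2/2$. The function $u\psi'(u)$ is odd, with derivative $(1+2u+u^2/2)/(1+u+u^2/2)^2>0$ for $u\ge0$. So $\partial_t\psi(tx)$ increases with $x$, and the corollary applies. If the $X_i$ have mean zero and variance at most $\sigma^2$, it gives
\[
\Pr\bigg\{\sup_{t>0}\Big[\sum_{i=1}^n\psi(tX_i)-\frac{nt^2\sigma^2}2\Big]\ge r\bigg\}\le e^{-r}.
\]
Thus the tuning parameter $t$ may be chosen after seeing the data.

\section{Applications to Parameter Estimation}

\subsection{Interval Estimation}

By Theorem \ref{dist}, the set of $\theta$ for which $\lambda>\delta/2$ is a confidence region of level at least $1-\delta$ for every MLR sample. Its convex hull is a confidence interval. For i.i.d.\ observations, an iterated logarithm makes the region valid at all sample sizes at once. Write $\lambda_k$ for the ratio $\lambda$ computed from $X_1,\dots,X_k$.

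\begin{theorem}\label{seq}
Let $X_1,X_2,\dots$ be i.i.d.\ from a family with the MLRP. For $\rho>1$ and $0<\delta<1$,
\[
\Pr\Big\{-\ln\lambda_k<\rho\Big[1+\ln\frac2\delta+2\ln(2+\log_\rho k)\Big]\ \text{ for all }k\ge1\;\Big|\;\theta\Big\}\ge1-\delta .
\]
\end{theorem}

Bounds of this type are known for exponential families \cite{GC}. The proof, in Appendix E, combines Theorem \ref{dist} with the reverse submartingale technique of \cite{MR}.

\subsection{Accuracy of the Maximum Likelihood Estimator}

Even when the likelihood has many local maxima, its global maximum is controlled by a test between two parameter values.

\begin{theorem}\label{mle}
Let $X$ be an MLR sample, and let $\widehat\theta$ be a maximum likelihood estimator. For $z>\theta$ in $\Theta$,
\begin{equation}\label{mle1}
\Pr\{\widehat\theta\ge z\mid\theta\}\le\int\min\{f(x;\theta),f(x;z)\}\,d\mu(x).
\end{equation}
The same bound holds for $\Pr\{\widehat\theta\le z\mid\theta\}$ when $z<\theta$. If $\Theta$ is an interval, then for every estimator $\widetilde\theta$ and every $\varepsilon>0$,
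\begin{equation}\label{mle2}
\sup_\theta\Pr\{|\widehat\theta-\theta|\ge2\varepsilon\mid\theta\}\le4\sup_\theta\Pr\{|\widetilde\theta-\theta|\ge\varepsilon\mid\theta\}.
\end{equation}
\end{theorem}

See Appendix F for the proof. By (\ref{mle2}), maximum likelihood is minimax up to a factor 2 in accuracy and a factor 4 in error probability, for every MLR sample.

\section{Conclusion}

Likelihood ratio bounds do not depend on the existence of a sufficient statistic. The MLRP of the individual observations yields the same constants, and these constants are attained at every sample size. For several parameters, the resulting bound depends on the dimension and the number of groups, but not on the number of observations.

\appendix

\section{Proof of Theorem \ref{main}}

Let $E$ be an upper event and let $c>0$. Take $\theta\le\vt_0<\dots<\vt_N$ in $\Theta$, and define
\[
A_{-1}=\varnothing,\qquad A_k=E\cap\Big\{\max_{0\le j\le k}L_{\vt_j}>c\Big\},\quad k=0,\dots,N .
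\]
By (I), these are nested upper events. On $A_k\setminus A_{k-1}$ we have $L_{\vt_k}>c$, and hence $cf(x;\theta)\le f(x;\vt_k)$. (Outside $S$ this inequality is trivial.) By (II), $P_{\vt_k}(A_{k-1})\ge P_{\vt_{k-1}}(A_{k-1})$ for $k\ge1$. Therefore
\begin{align*}
cP_\theta(A_N)&\le\sum_{k=0}^N\big[P_{\vt_k}(A_k)-P_{\vt_k}(A_{k-1})\big]\\
&\le P_{\vt_0}(A_0)+\sum_{k=1}^N\big[P_{\vt_k}(A_k)-P_{\vt_{k-1}}(A_{k-1})\big]=P_{\vt_N}(A_N)\le P_{\vt_N}(E).
\end{align*}
If $\vt_N\le\zeta$, the last term is at most $P_\zeta(E)$. Let the finite sets $\{\vt_0,\dots,\vt_N\}$ increase to the countable set over which the supremum is taken. We obtain
\begin{equation}\label{key}
c\,P_\theta\Big(E\cap\Big\{\sup_{\theta\le\vt\le\zeta}L_\vt>c\Big\}\Big)\le P_\zeta(E).
\end{equation}
Taking $E$ to be the whole space, with no upper limit on $\vt_N$, we also obtain
\begin{equation}\label{key2}
c\,P_\theta\Big(\sup_{\vt\ge\theta}L_\vt>c\Big)\le1 .
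\end{equation}

Let $M$ denote the bracket in (\ref{b1}), taken to be $0$ if $E\cap S$ is empty. If $c<1/M$, the event in (\ref{key}) contains $E\cap S$. Thus $cP_\theta(E)\le P_\zeta(E)$, and letting $c\uparrow1/M$ proves (\ref{b1}). In the same way, (\ref{key2}) proves (\ref{b2}).

It remains to verify (I) and (II) for an MLR sample. Put $S_i=\{x:f_i(x;\theta)>0\}$. For $\vt\ge\theta$ and $z\in\R$, define
\[
\Lambda_i(z,\vt)=\sup\{f_i(x;\vt)/f_i(x;\theta):x\in S_i,\ \varphi_i(x)\le z\},
\]
with $\sup\varnothing=0$. This function is non-decreasing in $z$, and hence Borel. By (\ref{mlr}), we have $\Lambda_i(\varphi_i(x),\vt)=f_i(x;\vt)/f_i(x;\theta)$ on $S_i$. So (I) holds with $L_\vt(x)=\prod_i\Lambda_i(\varphi_i(x_i),\vt)$.

Condition (II) follows from the first inequality of the next lemma, which is classical. The second inequality is used in Appendices D and F.

\begin{lemma}\label{order}
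Let $P_\eta$ be the law under which the $X_i$ are independent with densities $f_i(\cdot\,;\eta_i)$ satisfying (\ref{mlr}). If $\theta\le\eta_i\le\eta_i'$ for all $i$, and $D$ is a lower event, then
\[
P_{\eta'}(D)\le P_\eta(D),\qquad P_{\eta'}(D\cap S)\le P_\eta(D\cap S).
\]
\end{lemma}

\begin{proof}
We change one coordinate at a time and use Fubini's theorem. Let $h$ be the indicator of $D$ or of $D\cap S$, viewed as a function of the $i$-th coordinate with the others fixed. Write $p=f_i(\cdot\,;\eta_i)$ and $q=f_i(\cdot\,;\eta_i')$. Since both integrate to one,
\[
2\int h\,(q-p)=\iint\big[h(x)-h(y)\big]\big[q(x)p(y)-p(x)q(y)\big].
\]
The integrand is symmetric, so it suffices to show that it is nonpositive when $\varphi_i(x)\le\varphi_i(y)$. The second factor is then nonpositive by (\ref{mlr}). The first is nonnegative, except possibly when $x\notin S_i$ and $y\in S_i$. In that case (\ref{mlr}), applied to the pairs $(\theta,\eta_i)$ and $(\theta,\eta_i')$, gives $p(x)=q(x)=0$, so the integrand vanishes.
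\end{proof}

\section{Proof of Theorem \ref{dist}}

Applying (\ref{b2}) to $E=\{\lambda^+\le\alpha\}$ gives the first inequality in (\ref{p}). The second is its mirror image, and the third follows by addition.

For (\ref{refined}), let $E=\{\sup_{\theta\le\vt\le\zeta}L_\vt\ge1/\alpha\}$. This is an upper event, and $E\cap S=A\cap S$. Since $A$ contains the complement of $S$, we have $E\subseteq A$. By (\ref{b1}),
\[
P_\theta(A)=P_\theta(E)\le\alpha P_\zeta(E)\le\alpha P_\zeta(A).
\]

\section{Proof of Theorem \ref{sharp}}

(i) For $-1<\vt<1$, let each $X_i$ be uniform on the open interval with endpoints $\max\{\vt,0\}$ and $1+\min\{\vt,0\}$. Both endpoints are non-decreasing in $\vt$, so (\ref{mlr}) holds with $\varphi_i(x)=x$. At $\theta=0$,
\[
\lambda^+=\big(1-\min_iX_i\big)^n,\qquad\lambda^-=\big(\max_iX_i\big)^n,
\]
and each is uniform on $(0,1)$. Put $u=\alpha^{1/n}$. Both ratios are at most $\alpha$ exactly when $1-u\le X_i\le u$ for all $i$. This has probability $\max\{0,2u-1\}^n$, which is at most $u^{2n}=\alpha^2$. The claim follows by inclusion and exclusion.

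(ii) Conditioning on a subset preserves (\ref{mlr}), so the MLRP implies the stated property by Theorem \ref{dist}.

For the converse, take two points $x\ne y$, and let $p(\vt)$ be the conditional probability of $x$ given $\{x,y\}$. Suppose that $p$ is not monotone. After interchanging $x$ and $y$ if necessary, there are $\theta<\vt<\zeta$ with $p(\vt)>\max\{p(\theta),p(\zeta)\}$. Put $\alpha=p(\theta)/p(\vt)$, and form the set $A$ of (\ref{refined}) for the conditional family. Then $x\in A$. If also $y\in A$, then (\ref{refined}) reads $1\le\alpha$. If not, it reads $\alpha p(\vt)\le\alpha p(\zeta)$. Both are false.

Hence $f(y;\vt)/f(x;\vt)$ is monotone in $\vt$ for every pair $x,y$. Write $x\preceq y$ when it is non-decreasing. This relation is transitive, and any two points are comparable. Enumerate the sample space as $x_1,x_2,\dots$, and put $\varphi(x)=\sum_{k:\,x_k\preceq x}2^{-k}$. Then $\varphi(x)\le\varphi(y)$ if and only if $x\preceq y$, and (\ref{mlr}) follows.

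\section{Proof of Theorem \ref{multi}}

We need two lemmas. The first is Doob's upcrossing argument, whose extension to demimartingales goes back to \cite{NW}. The second is due to Haussler and Long \cite{HL}. We prove both for completeness.

\begin{lemma}\label{up}
Consider an MLR sample, parameters $\theta=\vt_0<\dots<\vt_N$, and levels $0<a<b$. Let $U$ be the number of passages of $L_{\vt_0},\dots,L_{\vt_N}$ from $[0,a]$ to $[b,\infty)$. Then $\E_\theta U\le\min\{a,1\}/(b-a)$.
\end{lemma}

\begin{proof}
Write $L_k=L_{\vt_k}$. Let $D_k$ be the event that, for some $j\le k$, we have $L_j\le a$ and $L_j,\dots,L_k<b$. It is a lower event by (I). By Lemma \ref{order},
\[
\E_\theta\big[(L_{k+1}-L_k)\one_{D_k}\big]=P_{\vt_{k+1}}(D_k\cap S)-P_{\vt_k}(D_k\cap S)\le0 .
\]
So $G=\sum_{k<N}(L_{k+1}-L_k)\one_{D_k}$ has nonpositive mean.

The sum $G$ is the gain from buying when $L\le a$ and selling when $L\ge b$. Each completed passage gains at least $b-a$, and an unfinished one loses at most $a$. Thus $G\ge(b-a)U-a$. If $a\ge1$, the first purchase is made at the price $L_0=1$, which improves this estimate by $a-1$. In both cases $G\ge(b-a)U-\min\{a,1\}$, and we take expectations.
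\end{proof}

\begin{lemma}\label{count}
If $\mathscr K\subseteq\prod_{g=1}^m\{1,\dots,N_g\}$ has pseudo-dimension at most $d$, then
\[
|\mathscr K|\le\sum_{|J|\le d}\ \prod_{g\in J}N_g .
\]
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $\mathscr K'$ be the projection of $\mathscr K$ on the first $m-1$ coordinates. For $2\le j\le N_m$, let $\mathscr K_j$ consist of the $k'$ such that $(k',j)\in\mathscr K$ and $(k',j')\in\mathscr K$ for some $j'<j$. Then $|\mathscr K|=|\mathscr K'|+\sum_j|\mathscr K_j|$. If $\mathscr K_j$ shatters $J$, then $\mathscr K$ shatters $J\cup\{m\}$, with threshold $j$ in the last coordinate. So $\mathscr K_j$ has pseudo-dimension at most $d-1$, and is empty if $d=0$. Apply the induction hypothesis to $\mathscr K'$ and to each $\mathscr K_j$.
\end{proof}

We now prove the theorem. By monotone convergence we may assume that $\mathscr H$ is finite. Let $T_g$ consist of $\theta_g$ and the $g$-th coordinates of the points of $\mathscr H$. An \emph{interval} will mean a nonempty set of consecutive elements of $T_g$. Let $L_g(t)$ be the likelihood ratio of $t$ against $\theta_g$ for group $g$. These processes are independent, with $L_g(\theta_g)=1$ and $\E_\theta L_g(t)\le1$.

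\medskip
\emph{Step 1: weights on intervals.} Fix $\rho>1$. For $c>0$, consider the maximal intervals on which $L_g>c$. Let $\mathscr I_g(c)$ be the collection of those which contain a point where $L_g\ge\rho c$. Define
\[
\nu_g(I)=\E_\theta\int_0^\infty\one\{I\in\mathscr I_g(c)\}\,sc^{s-1}dc .
\]
A point $t$ lies in at most one member of $\mathscr I_g(c)$, and in none unless $c<L_g(t)$. Hence
\begin{equation}\label{load}
\sum_{I\ni t}\nu_g(I)\le\E_\theta\big[L_g(t)^s\big]\le1 .
\end{equation}
A member of $\mathscr I_g(c)$ can contain $\theta_g$ only if $c<1$. Every other member gives a separate passage from $[0,c]$ to $[\rho c,\infty)$ as $t$ moves away from $\theta_g$, to the right or to the left. By Lemma \ref{up} and its mirror image,
\begin{equation}\label{mass}
\sum_I\nu_g(I)\le\int_0^\infty\Big[\one\{c<1\}+\frac{2\min\{1,1/c\}}{\rho-1}\Big]sc^{s-1}dc=1+\frac2{(\rho-1)(1-s)}=:w .
\end{equation}

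\emph{Step 2: reduction to boxes.} Let $\mathscr B$ be the set of tuples of intervals $(I_1,\dots,I_m)$ whose product meets $\mathscr H$. For given data, let $\eta$ maximize the likelihood over $\mathscr H$. If $0<c_g\le L_g(\eta_g)/\rho$ for all $g$, then each $\eta_g$ lies in a member of $\mathscr I_g(c_g)$. Thus, for all $c_1,\dots,c_m>0$,
\[
\prod_g\one\{c_g\le L_g(\eta_g)/\rho\}\le\sum_{(I_1,\dots,I_m)\in\mathscr B}\ \prod_g\one\{I_g\in\mathscr I_g(c_g)\}.
\]
Integrate with respect to $\prod_gsc_g^{s-1}dc_g$ and take expectations. By independence,
\begin{equation}\label{box}
\rho^{-sm}\,\E_\theta\big[\lambda_{\mathscr H}^{-s}\big]\le\sum_{(I_1,\dots,I_m)\in\mathscr B}\ \prod_g\nu_g(I_g).
\end{equation}

\emph{Step 3: counting boxes.} For each $g$, we assign to every interval $I$ a Borel set $B_{g,I}\subseteq[0,1]$ of measure $\nu_g(I)$, so that distinct intersecting intervals receive disjoint sets. To do so, treat the intervals in order of their left endpoints. All earlier intervals that meet $I$ contain the left endpoint of $I$, so (\ref{load}) shows that enough room remains for $B_{g,I}$.

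Let $V_1,\dots,V_m$ be independent and uniform on $[0,1]$, and select the interval $I$ in coordinate $g$ if $V_g\in B_{g,I}$. The intervals selected in coordinate $g$ are pairwise disjoint. Their number $N_g$ has mean at most $w$ by (\ref{mass}). The right side of (\ref{box}) is the expected number of tuples in $\mathscr B$ all of whose intervals are selected.

Number the selected intervals in each coordinate from left to right. These tuples then form a set $\mathscr K\subseteq\prod_g\{1,\dots,N_g\}$. A point of the $k$-th interval is at least the left endpoint of the $j$-th interval exactly when $k\ge j$. So every set shattered by $\mathscr K$ is shattered by $\mathscr H$. By Lemma \ref{count} and the independence of the $N_g$,
\[
\E_\theta\big[\lambda_{\mathscr H}^{-s}\big]\le\rho^{sm}\sum_{j=0}^d\binom mjw^j\le\rho^{m}\Big(\frac{emw}d\Big)^d .
\]
Choose $\rho=1+d/m$. Then $\rho^m\le e^d$ and $w\le3m/((1-s)d)$, which gives (\ref{mgf}). Markov's inequality with $s=1-d/r$ gives (\ref{tail}).

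\section{Proof of Theorem \ref{seq}}

Let $R_k=-\ln\lambda^+$, computed from the first $k$ observations. Then $R_k\ge0$, and $P_\theta(R_k\ge u)\le e^{-u}$ by Theorem \ref{dist}.

For each $\vt$, the average log-likelihood ratio of $k+1$ observations is the mean of its $k+1$ leave-one-out averages. Taking suprema shows that $R_{k+1}/(k+1)$ is at most the mean of the $k+1$ leave-one-out versions of $R_k/k$. Thus $R_k/k$ is a reverse submartingale for the exchangeable filtration. For $r\ge1$, Doob's inequality applied to $(nR_k/k-r+1)_+$, $k\ge n$, gives
\[
P_\theta\Big(\sup_{k\ge n}\frac{nR_k}k\ge r\Big)\le\E_\theta(R_n-r+1)_+\le e^{1-r}.
\]

For $j=0,1,\dots$, put $n_j=\lceil\rho^j\rceil$ and $r_j=1+\ln(2(j+1)(j+2)/\delta)$. If $j=\lfloor\log_\rho k\rfloor$, then $n_j\le k<\rho n_j$, so $R_k\ge\rho r_j$ implies $n_jR_k/k\ge r_j$. The probability that this happens for some $k$ is at most $\sum_je^{1-r_j}=\delta/2$. The same argument applies to $\lambda^-$. Finally, $r_j\le1+\ln(2/\delta)+2\ln(2+\log_\rho k)$, and the theorem follows.

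\section{Proof of Theorem \ref{mle}}

Let $0<c<1$ and $z=\vt_0<\dots<\vt_N$. The events $D_k=\{\max_{j\le k}L_{\vt_j}\le c\}$ are decreasing in $k$, and each is a lower event. On $D_{k-1}\setminus D_k$ we have $L_{\vt_k}>c$. By Lemma \ref{order},
\[
cP_\theta(D_0\setminus D_N)\le\sum_{k=1}^N\big[P_{\vt_k}(D_{k-1}\cap S)-P_{\vt_k}(D_k\cap S)\big]\le P_z(D_0\cap S).
\]
Consequently,
\[
1-P_\theta(D_N)\le P_\theta(L_z>c)+\frac1cP_z(\{L_z\le c\}\cap S)=\int\min\{f(x;\theta),f(x;z)/c\}\,d\mu(x).
\]
As in Appendix A, the same bound holds for $P_\theta(\sup_{\vt\ge z}L_\vt>c)$. On $S$, the event $\{\widehat\theta\ge z\}$ implies $\sup_{\vt\ge z}L_\vt\ge1>c$. Letting $c\uparrow1$ proves (\ref{mle1}). The case $z<\theta$ is its mirror image.

For (\ref{mle2}), put $\beta=\sup_\theta P_\theta(|\widetilde\theta-\theta|\ge\varepsilon)$ and let $z=\theta\pm2\varepsilon$. If $z\notin\Theta$, then $\widehat\theta$ cannot deviate from $\theta$ by $2\varepsilon$ or more in that direction. Otherwise we use Le Cam's two-point argument. The events $\{|\widetilde\theta-\theta|\ge\varepsilon\}$ and $\{|\widetilde\theta-z|\ge\varepsilon\}$ cover the sample space, so the integral in (\ref{mle1}) is at most $2\beta$. Adding the two directions gives (\ref{mle2}).

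\end{document}
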